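# Scoring World Models One at a Time from Rollouts Can Need Doubly Exponentially Many Closed-Loop Records, While Comparing Two Needs Polynomially Many

Claude

*Autonomous unpublished manuscript*

## Abstract

World models are trained and evaluated by comparing a few generated futures with one recorded future. When the recorded actions were fixed in advance, two generations give a strictly proper objective. Robot data, however, come from operators who react to what they see. We determine what this feedback costs in the worst case, for finite readouts, black-box rollouts from the initial history, and an unknown operator that may differ between histories.

Let $T$ be the horizon, $G\ge2$ the group size, and $N\in[2T+2,2^T]$ a bound on the number of possible futures. Among all losses with values in $[0,1]$, the best guaranteed gap between the true simulator and a model with total-variation error $\varepsilon\le1/25$ is
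$$\big(\kappa\,\varepsilon^3/N^2\big)^{2^{T-1}},\qquad \tfrac1{32T^2}\le\kappa\le10^{11}G^{10}.$$
No finite-group loss is strictly proper for all operators once $T\ge2$. For $T\ge41+8\log_2G$, there is a benchmark on which any evaluation of one model at a time needs $\Omega(2^{2^{T-1}})$ records to distinguish the truth from a model with error $0.99$. Comparing two rollouts of each model on the same history identifies the truth from polynomially many records in $G$ and $T$. The comparison also gives a four-generation policy-gradient update that is stationary at the true dynamics under every operator.

## 1 Introduction

A world model that serves as a simulator should produce each outcome with the right probability. Li, Jia and Chen [1] showed how to train for this with one recorded future per history. Their method, SibPO, compares each generation with the record and with independent generations of the same history, called siblings. Its objective is strictly proper over outcome cells. One of their main applications is estimating the success rates of robot policies.

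That application raises a question their theory leaves open. Suppose an object rolls into one of eight cells and an operator then reaches for it. The recorded reach reveals where the object went. A correct simulator that replays the reach will usually roll the object elsewhere, so its generations are not distributed like the record. In Section 3.2 this turns a grasp that succeeds $65\%$ of the time into one that the SibPO optimum predicts will always succeed.

The exact log-likelihood is unaffected by such feedback, and SibPO is designed to approximate it. One might therefore expect that a further sibling correction would restore propriety, or at least come close. We ask whether any such correction exists, and what a finite group can reveal about a model from closed-loop records. Our contributions are as follows.

- **The optimal gap.** We bound the best worst-case gap of all bounded $G$-rollout losses from both sides. The bounds match in the exponent $2^{T-1}$ and, for $\varepsilon\le1/25$, in the dependence on $\varepsilon$ and $N$ (Theorem 1). Each additional step squares the gap.
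- **A limit on all one-model evaluations.** On a single benchmark, a badly wrong model and the true simulator give almost the same joint law of record and rollouts (Corollary 1). This constrains learned critics and non-additive metrics as well as losses.
- **A comparison that avoids the limit.** A duel between two models has a gap polynomial in $\varepsilon$, $1/N$ and $1/T$ under every operator. It gives a selection rule for finite model classes containing the truth, and a training update (Theorem 2).

## 2 Related Work

**Finite-sample proper scores assume that a correct model generates futures distributed like the record.** This holds for fair ensemble scores [2], transformed simulated frequencies [3], black-box proper losses [4] and SibPO [1]. We use the observation of [4] that the expected value of a finite-sample loss is a polynomial in the model's probabilities. In the setting of [4], two model samples suffice for strict propriety. Multi-step post-training on recorded robot actions [5] need not satisfy the assumption.

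**Feedback is a known source of bias for particular methods.** It biases output-error system identification [6]. Rezende et al. [7] showed that it confounds models which omit what the policy observed, and they repair this by modelling that information with maximum likelihood. A recent audit reports that action replay can reverse rankings of world models [8]. Unknown assignment probabilities also cause a curse of dimensionality in missing-data problems [9], and recent scores for censored data use a known or estimated censoring law [10]. Our bounds cover every finite-group loss, and they hold although the model generates everything the operator saw. We know of no earlier doubly exponential bound of this kind.

**Comparisons and games can succeed where a single score fails.** Pairwise tournaments are classical in density estimation [11] and have been used to select conditional samplers [12]. Comparative tests of experts escape impossibility results for a single expert [13, 14]. Han et al. [15] replace an improper survival objective by a game that is stationary at the truth. Our duel applies these ideas to one-step, or prequential [16], Brier scores, and our selection rule is the standard tournament.

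## 3 Problem and Analysis

### 3.1 Problem Definition

Actions and outcome readouts take values in finite sets, each containing two elements named $0$ and $1$. A *record* is a sequence $z=(a_1,y_1,\dots,a_T,y_T)$. Its *node* at depth $t$ is $u_t=(a_1,y_1,\dots,y_{t-1},a_t)$.

A *dynamics* $P$ assigns a distribution $P_u$ of the next outcome to every node $u$. Write
$$P(u_t)=\prod_{i<t}P_{u_i}(y_i),\qquad P(z)=\prod_{i\le T}P_{u_i}(y_i).$$
Any generator whose frames do not depend on later actions defines a dynamics, whether or not it has hidden state.

An *operator* $\beta$ chooses each action, possibly at random, from the earlier actions and outcomes. Let $\beta(u)$ and $\beta(z)$ be the products of its action probabilities along $u$ and $z$. Under the true dynamics $Q$, the record has law $\beta(z)Q(z)$. The *error* of a model $P$ is
$$d_\beta(P,Q)=\tfrac12\sum_z\beta(z)\,|P(z)-Q(z)|.$$
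This is the largest error in the probability of an event when the data-collecting operator is run inside the model. It involves no extrapolation to other policies. We say that $Q$ has *at most $N$ futures* if $\sum_z\beta(z)\mathbf 1[Q(z)>0]\le N$ for every $\beta$.

A *$G$-rollout loss* sees the record, runs the model $G$ times from the start with independent noise, and returns a number. It may replay the recorded actions or choose any others, adaptively and at random. It does not see $\beta$. The probability of a transcript $z^1,\dots,z^G$ is a model-independent factor times $\prod_gP(z^g)$. The expected loss $S(P,z)$ is therefore a polynomial of degree at most $G$ in the numbers $P(z')$. Define
$$L_\beta(P,Q)=\sum_z\beta(z)Q(z)S(P,z),\qquad \Delta_\beta(P,Q)=L_\beta(P,Q)-L_\beta(Q,Q).$$
The loss is *proper* if the *gap* $\Delta$ is always nonnegative. It is *strictly proper* if in addition $\Delta>0$ whenever $d>0$.

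Each history has its own triple $(P,Q,\beta)$, hidden from the evaluator, and supplies one record. A *benchmark* is a distribution over such triples, and its error is $\mathbb E\,d_\beta(P,Q)$. We study
$$\delta=\sup_{\text{loss}}\ \inf_{\text{benchmark}}\ \mathbb E\,\Delta_\beta(P,Q).\tag{1}$$
The supremum is over $G$-rollout losses with values in $[0,1]$, which may depend on $\varepsilon$ and $N$. The infimum is over benchmarks with error at least $\varepsilon$ whose true dynamics have at most $N$ futures.

### 3.2 Analysis

**Feedback and finite groups are each harmless alone.** For two generated values $x,x'$ and a recorded value $y$, the unbiased Brier loss is
$$b(x,x',y)=\mathbf 1[x=x']-\mathbf 1[x=y]-\mathbf 1[x'=y]\in\{-1,0,1\}.\tag{2}$$
If operators ignore outcomes, apply $(1+b)/2$ to the whole outcome sequences of two replays. The gap is $\frac12\sum_z\beta(z)(P(z)-Q(z))^2\ge d^2/(2N)$. If exact model probabilities are available, the loss $-\log P(z)$ has gap $\mathrm{KL}(\beta Q\,\Vert\,\beta P)$ under every operator.

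**Together they bring back mode collapse.** Let $y_1$ be uniform on eight cells. The operator reaches for the right cell with probability $0.9$ and otherwise for a uniformly chosen wrong one. A right reach succeeds with probability $0.65$, and a wrong reach fails. Given the reach, the record shows the matching cell with success with probability $0.585$, and with failure with probability $0.315$.

Apply SibPO with $G=8$ to the cells $(y_1,y_2)$, conditioning on the reach. By [1, Proposition 1], its objective is a sum of strictly concave cell terms. Each has derivative $w(p)(q-p)$, where $p$ and $q$ are the model and data probabilities and $w(p)=\sum_{j=0}^6(1-p)^j$. The vectors $(P(z))_z$ form a convex set, so the maximizer is unique, and by symmetry its first step is uniform. The derivative with respect to the success probability of a right reach, evaluated at $1$, is a positive multiple of
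$$w(\tfrac18)(0.585-0.125)-w(0)\cdot0.315=2.234\ldots-2.205>0.$$
The maximizer therefore predicts that a right reach always succeeds.

**Scoring a step biases the step before it.** A rollout reveals $P_u$ only if it reaches $u$. A loss that scores $P_u$ thus gives the model a reason to change how often it reaches $u$. The strength of this incentive depends on what the operator would do there, which a record that went elsewhere does not show. Section 5 proves that no correction cancels it.

## 4 Method

The incentive disappears when two models are compared only where both have arrived. The *duel* of $P$ and $P'$ on a record proceeds as follows.

1. Replay the recorded actions twice in each model, with independent noise.
2. Find the first step $t$ at which any of the four readouts differs from the record. If there is none, return $\chi=0$.
3. Return $\chi=b(x_t^1,x_t^2,y_t)-b(x_t^3,x_t^4,y_t)$, where rollouts $1,2$ come from $P$ and rollouts $3,4$ from $P'$.

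The value lies in $[-2,2]$ and changes sign when the models are exchanged. Positive values favour $P'$.

**Selection.** For a finite class $\mathcal F$, replay each model twice on each of $n$ histories. Let $\bar\chi(P,P')$ be the average duel value, with $\bar\chi(P,P)=0$. Select a model that minimizes $\max_{P'\in\mathcal F}\bar\chi(P,P')$.

**Training.** Let the model duel itself. Its four generations, with sampling trajectories $\tau_g$, receive the advantages $(A_1,\dots,A_4)=(-\chi,-\chi,\chi,\chi)$. The update is $\sum_gA_g\nabla_\theta\log\pi_\theta(\tau_g)$.

## 5 Theory

Throughout, $T\ge2$, $G\ge2$ and $r=2^{T-1}$. All proofs are in Appendix A.

**Theorem 1 (Each step squares the gap).** *Let $0<\varepsilon<1$, and let $N$ be an integer with $2T+2\le N\le2^T$.*

1. *Two replays achieve* $\ \delta\ge\Big(\dfrac{\varepsilon^3}{32T^2N^2}\Big)^{r}$.
2. *If $\varepsilon\le1/25$, then* $\ \delta\le\Big(\dfrac{10^{11}G^{10}\varepsilon^3}{N^2}\Big)^{r}$.
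3. *For every $\varepsilon<1$,* $\ \delta\le\Big(\dfrac{10^{8}G^{8}}{(1-\varepsilon)^2N}\Big)^{r}$.

Parts 1 and 2 determine $\delta^{1/r}$ up to a factor polynomial in $G$ and $T$. Part 3 shows that the doubly exponential decay persists for models that are almost entirely wrong. Duality turns these bounds into a statement about the available information.

**Corollary 1 (One benchmark defeats every one-model evaluation).** *In the setting of Theorem 1, there is a benchmark with error at least $\varepsilon$ and at most $N$ futures that has the following property. Let an evaluator process $n$ independent histories in turn, observing the record and $G$ rollouts for each. The law of all its observations changes by at most $n\delta$ in total variation when the model is replaced by the true simulator.*

*A suitable $N$, polynomial in $G$ and $T$, gives $\delta\le2^{-2^{T-1}}$ in each of these cases:*

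- *$\varepsilon=1/25$ and $T\ge12+5\log_2G$;*
- *$\varepsilon=0.99$ and $T\ge41+8\log_2G$.*

In either case, a test that accepts the truth and rejects the model, each with probability $2/3$, needs $n\ge2^{2^{T-1}}/3$. At the group size $G=8$ of [1], the first case starts at 27 steps with binary readouts.

The upper bounds come from a trade-off that every loss obeys. The *defect* of a loss is
$$\eta=-\min\Delta_\beta(P,Q)\ge0,$$
where the minimum is over all triples in which $Q$ has at most $N$ futures. It is attained, since this set is compact. A *segment at depth $t$* is a family $(Q_s)_{s\in[0,1]}$ in which the distribution at one node of depth $t$ is affine in $s$ and all others are fixed.

**Proposition 1 (Sensitivity to late steps requires a defect).** *Let a $G$-rollout loss have $0\le S\le1$ and defect $\eta$, where $T\le N\le\infty$. Let $(Q_s)$ be a segment at depth $t$ whose members have at most $N-t+1$ futures. Then for every operator, every $0<s<1$ and every $v\in[0,1]$,*
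$$\Delta_\beta(Q_s,Q_v)\le\frac{2(\gamma\eta)^{1-2^{1-t}}}{\min(s,1-s)},\qquad\gamma=(200G^2)^2,$$
*with the convention $0^0=1$. In particular, no finite-group loss is strictly proper for all dynamics and operators.*

The exponent approaches $1$ geometrically in $t$. Beyond depth about $\log_2\log(1/\eta)$, the penalty for a wrong interior probability is at most $O(G^4)$ times the amount by which some other wrong model beats the truth.

**Theorem 2 (The duel favours the truth under every operator).**

1. *If $Q$ has at most $N$ futures, the duel of $P$ against $Q$ satisfies $\mathbb E\chi\ge d_\beta(P,Q)^5/(TN^4)$.*
2. *Let histories be i.i.d., let every true dynamics have at most $N$ futures, and let $\mathcal F$ contain the true simulator. If $n\ge32T^2N^8\varepsilon^{-10}\log(|\mathcal F|/\zeta)$, the selected model has mean error below $\varepsilon$ with probability at least $1-\zeta$.*
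3. *Let $P=P_\theta$ have positive, differentiable conditionals, and assume that gradient and expectation can be exchanged. The expected training update on a history is*
$$-2\sum_u\beta(u)Q(u)P(u)^4\,\nabla_\theta\|P_u-Q_u\|_2^2.$$
*It vanishes at $P=Q$. If the conditionals are themselves the parameters, it vanishes only when $d_\beta(P,Q)=0$.*

On the benchmark of Corollary 1, the duel therefore needs only polynomially many records. Each model's rollouts look almost the same next to the record, and the evidence lies in the joint law of the two models' rollouts.

## 6 Conclusion

Independent siblings give a proper objective when actions are fixed in advance. When the actions respond to outcomes through an unknown policy, no finite group gives a strictly proper objective, and the best guaranteed gap can be doubly exponentially small in the horizon. Running two models on the same history and judging them at the first departure from the record restores a polynomial guarantee with four generations.

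## A Proofs

We use A. A. Markov's inequality: a polynomial $p$ of degree at most $k$ satisfies $\max_{[0,1]}|p'|\le2k^2\max_{[0,1]}|p|$. Norms of probability vectors are Euclidean.

### A.1 Two Nearly Proper Rules with a Common Branch

One branch of a proper binary scoring rule determines the other up to a constant [17]. We need a stable form of this fact. Its square-root loss, once iterated, resembles the error bounds for linear matrix inequalities in [18].

**Lemma 1.** *Let $E,C_1,C_2$ be real functions on $[0,1]$, and put $f_i(x,v)=(1-v)E(x)+vC_i(x)$. Assume that:*

- *$f_i(x,v)\ge f_i(v,v)-\eta$ for all $x,v$ and $i=1,2$;*
- *$h(v)=f_1(v,v)$ is uniformly within $\omega$ of an affine function;*
- *$D=C_2-C_1$ is a polynomial of degree at most $G$.*

*Put $W=2\omega+\eta$. Then:*

*(i) $f_1(x,v)-f_1(v,v)\le W/\min(x,1-x)$ for $0<x<1$;*

*(ii) $|D(x)-D(0)|\le96G^2\sqrt{W\eta}$ for all $x$.*

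*Proof.* Adding one constant to $E$ and another to both $C_i$ changes neither the hypotheses nor the conclusions. Choose these constants so that $\eta\le h\le W$. Taking $v=0$ and $v=1$ in the first hypothesis gives $E\ge0$ and $C_1\ge0$. Since $(1-x)E(x)+xC_1(x)\le W$,
$$0\le E(x)\le\frac W{1-x},\qquad0\le C_1(x)\le\frac Wx.$$
This proves (i).

For (ii), let $0<x<v<1$. Divide $f_2(x,v)-f_2(v,v)\ge-\eta$ by $v$, divide $f_1(v,x)-f_1(x,x)\ge-\eta$ by $x$, and add. Repeat with the indices exchanged. The two resulting inequalities give
$$|D(v)-D(x)|\le\Big(\frac1x-\frac1v\Big)\big(E(v)-E(x)\big)+\frac{2\eta}x.$$
Split $[x,v]$ into $k$ intervals whose endpoints have equally spaced reciprocals, and apply this bound to each. The values of $E$ telescope, so
$$|D(v)-D(x)|\le\frac W{kx(1-v)}+\frac{2k\eta}x.$$

Put $a=1/(4G^2)$. Taking one endpoint equal to $1/2$ gives $|D-D(\frac12)|\le\frac2a(W/k+k\eta)$ on $[a,1-a]$. Choose $k=\lceil\sqrt{W/\eta}\,\rceil\le2\sqrt{W/\eta}$, or let $k\to\infty$ if $\eta=0$. The bound becomes $24G^2\sqrt{W\eta}$.

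Let $M=\max_{[0,1]}|D-D(\frac12)|$. Markov's inequality gives $M\le24G^2\sqrt{W\eta}+2aG^2M$. Hence $M\le48G^2\sqrt{W\eta}$, and (ii) follows. ∎

### A.2 Proof of Proposition 1

Write $H_\beta(Q)=L_\beta(Q,Q)$. Suppose $P$ and $Q$ have at most $N$ futures and induce the same law of records under $\beta$. Then $\Delta_\beta(P,Q)=H_\beta(P)-H_\beta(Q)=-\Delta_\beta(Q,P)$, so
$$|\Delta_\beta(P,Q)|=|H_\beta(P)-H_\beta(Q)|\le\eta.\tag{3}$$

Call a segment at depth $t$ *admissible* if its members have at most $N-t+1$ futures. Let $\omega_t$ be the supremum, over admissible segments and operators, of the uniform distance from $s\mapsto H_\beta(Q_s)$ to the affine functions. Put $W_t=2\omega_t+\eta$.

The function $L_\beta(Q_s,Q_v)$ is affine in $v$. Lemma 1(i) with $C_1=C_2$ therefore gives, on every admissible segment,
$$-\eta\le\Delta_\beta(Q_s,Q_v)\le W_t/\min(s,1-s).\tag{4}$$
Since $0\le S\le1$, we have $W_1\le2$. We will prove
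$$W_{t+1}\le200G^2\sqrt{W_t\eta}.\tag{5}$$

**Varying the parent node.** Fix $\beta$ and an admissible segment $(Q_s)$ at a node $u=(u',y^*,a^*)$ of depth $t+1$. Let $x_0$ be the probability of $y^*$ at $u'$. If $x_0=0$, no $Q_s(z)$ depends on $s$, and $H_\beta(Q_s)$ is constant. So assume $x_0>0$.

If $x_0<1$, let $\nu$ be the distribution at $u'$ conditioned on avoiding $y^*$. If $x_0=1$, let $\nu$ be a point mass at another outcome, and make the dynamics deterministic after that outcome at $u'$. This changes no $Q_s(z)$.

Define $Q_{x,s}$ from $Q_s$ by letting $u'$ produce $y^*$ with probability $x$ and a draw from $\nu$ otherwise. This adds at most one future. Hence, for each $s$, the family $x\mapsto Q_{x,s}$ is an admissible segment at depth $t$.

**Varying the operator.** Let $\beta'$ agree with $\beta$, except that after $(u',y^*)$ it always takes an action other than $a^*$. Records from $Q_{0,s}$ never contain $(u',y^*)$, so we can define
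$$E(x)=L_{\beta}(Q_{x,s},Q_{0,s})=L_{\beta'}(Q_{x,s},Q_{0,s}),$$
$$C_1(x)=L_{\beta'}(Q_{x,s},Q_{1,s}),\qquad C_2(x)=L_\beta(Q_{x,s},Q_{1,s}).$$
Then $f_1(x,v)=L_{\beta'}(Q_{x,s},Q_{v,s})$ and $f_2(x,v)=L_{\beta}(Q_{x,s},Q_{v,s})$. The difference $D_s=C_2-C_1$ has degree at most $G$, because each $Q_{x,s}(z)$ is affine in $x$. Lemma 1 applies with $\omega=\omega_t$.

Now decompose
$$H_\beta(Q_s)=H_{\beta'}(Q_s)+x_0D_s(0)+x_0\big(D_s(x_0)-D_s(0)\big).$$

- The operator $\beta'$ never reaches $u$. By (3), the first term is within $\eta/2$ of a constant.
- The model $Q_{0,s}$ never reaches $u$, so $S(Q_{0,s},z)$ does not depend on $s$. Each $Q_{1,s}(z)$ is affine in $s$, so the second term is affine in $s$.
- The third term is at most $96G^2\sqrt{W_t\eta}$ in absolute value, by Lemma 1(ii).

Thus $W_{t+1}\le2\eta+192G^2\sqrt{W_t\eta}$. This implies (5), because $\eta\le W_t$. Induction gives
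$$W_t\le2(\gamma\eta)^{1-2^{1-t}},\tag{6}$$
and (4) gives the stated bound.

Finally, a finite-group loss with finite expectations has bounded $S$, so it can be rescaled to $0\le S\le1$. If it is proper, then $\eta=0$ for $N=\infty$. Its gap then vanishes in the interior of every segment at depth $t\ge2$, so it is not strictly proper. ∎

### A.3 Proof of Theorem 1, Parts 2 and 3

Fix a loss with values in $[0,1]$ and defect $\eta$, and write $W=W_T$. For every $\rho>0$,
$$\rho W-\eta\le(2\rho\gamma)^r.\tag{7}$$
Indeed, if the left side is positive, then (6) gives $\eta>0$ and $(\gamma\eta)^{1/r}<2\rho\gamma$. A second use of (6) gives $\rho W\le2\rho(2\rho\gamma)^{r-1}\le(2\rho\gamma)^r$.

We will mix histories that have large error and a small gap with a *defect history*, meaning a triple with $\Delta=-\eta$.

**A family of dynamics.** Given a distribution $\mu$ on outcome sequences, let $P[\mu]$ draw a sequence from $\mu$ and output it as long as every action equals $1$. From the first other action on, it outputs $0$. The probabilities $P[\mu](z)$ are linear in $\mu$, and $P[\mu]$ has at most $|\operatorname{supp}\mu|$ futures.

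Put $m=\lfloor(N-T)/2\rfloor$. The assumptions on $N$ give
$$m\ge N/4,\qquad 2\le m\le2^{T-1}-1,\qquad 2m+1\le N-T+1.$$
Choose distinct outcome sequences $w_0,\dots,w_m$ of length $T-1$, and a number $0<\pi\le1/m$. For $\sigma\in[0,1]^m$, let $P^\sigma=P[\mu]$, where
$$\mu(w_c,1)=\pi\sigma_c,\quad\mu(w_c,0)=\pi(1-\sigma_c)\quad(1\le c\le m),\qquad\mu(w_0,0)=1-m\pi.$$

For $J\subseteq\{1,\dots,m\}$, the operator $\beta_J$ takes action $1$ before step $T$. At step $T$ it takes action $1$ after $w_c$ with $c\in J$, and action $0$ otherwise. Let $z_c^j$ be the record with all actions $1$ and outcomes $(w_c,j)$. Let $z_c^-$ be $z_c^0$ with its last action changed to $0$.

Given $c$ and the other coordinates $\sigma_{-c}$, define $P_{x,s}$ by giving $(w_c,1)$ mass $xs$, giving $(w_c,0)$ mass $x(1-s)$, and multiplying all other masses by $(1-x)/(1-\pi)$. This family has three properties:

- $P_{\pi,\sigma_c}=P^\sigma$.
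- For every $x$, the family $s\mapsto P_{x,s}$ is an admissible segment at depth $T$.
- $S(P_{x,s},z)$ is a polynomial of total degree at most $G$ in the two variables $x$ and $xs$.

**Part 2.** Take $\pi=24\varepsilon/m$ and $Q=P^{(1/2,\dots,1/2)}$. Draw the $\sigma_c$ independently, equal to $\frac14,\frac12,\frac34$ with probabilities $\frac14,\frac12,\frac14$. Let $I=\{c:\sigma_c\ne\frac12\}$, and let $\bar I$ be its complement. The triple $(P^\sigma,Q,\beta_I)$ has mean error $m\pi/8=3\varepsilon$.

Put $R_c(P)=\frac12S(P,z_c^1)+\frac12S(P,z_c^0)-S(P,z_c^-)$. Then
$$L_{\beta_J}(P,Q)=L_{\beta_\emptyset}(P,Q)+\pi\sum_{c\in J}R_c(P).$$
Subtract the gaps for $J=I$ and $J=\bar I$, and average the $c$-th term over $\sigma_c$ first. The terms $R_c(Q)$ cancel, leaving
$$\mathbb E\,\Delta_{\beta_I}(P^\sigma,Q)-\mathbb E\,\Delta_{\beta_{\bar I}}(P^\sigma,Q)=\tfrac12\sum_c\mathbb E\,\varphi_c(\pi),\tag{8}$$
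where
$$\varphi_c(x)=x\Big[\tfrac12R_c(P_{x,1/4})+\tfrac12R_c(P_{x,3/4})-R_c(P_{x,1/2})\Big].$$
The bracket removes all terms of degree at most one in $xs$. So $\varphi_c$ is a polynomial of degree at most $G+1$ that is divisible by $x^3$.

Moreover, $\varphi_c(x)$ is the average over $s\in\{\frac14,\frac34\}$ of
$$\Delta_{\beta_{\{c\}}}(P_{x,s},P_{x,1/2})-\Delta_{\beta_\emptyset}(P_{x,s},P_{x,1/2}).$$
By (4) and (3), $|\varphi_c|\le4W+\eta\le5W$ on $[0,1]$. Three applications of Markov's inequality give
$$|\varphi_c'''|\le8(G+1)^2G^2(G-1)^2\cdot5W\le40G^6W.$$
Taylor's formula then gives $|\varphi_c(\pi)|\le7G^6W\pi^3$.

Under $\beta_{\bar I}$, the dynamics $P^\sigma$ and $Q$ induce the same law of records. By (3) and (8),
$$\mathbb E\,\Delta_{\beta_I}(P^\sigma,Q)\le\eta+\tfrac72G^6W\,m\pi^3\le\eta+\rho W,\qquad\rho=10^6G^6\varepsilon^3/N^2.$$
Give this random triple weight $\frac13$ and the defect history weight $\frac23$. The benchmark has error at least $\varepsilon$ and mean gap at most $(\rho W-\eta)/3$. Part 2 follows from (7), since $2\rho\gamma=8\cdot10^{10}G^{10}\varepsilon^3/N^2$.

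**Part 3.** Take $\pi=1/m$, $\alpha=(1-\varepsilon)/3$ and $\beta=\beta_{\{1,\dots,m\}}$. Draw $\sigma$ uniformly from $\{\alpha,1-\alpha\}^m$. The triple $(P^\sigma,P^{1-\sigma},\beta)$ has error $1-2\alpha$.

For any two dynamics,
$$\Delta_\beta(P,Q)+\Delta_\beta(Q,P)=\sum_z\beta(z)\big(Q(z)-P(z)\big)\big(S(P,z)-S(Q,z)\big).\tag{9}$$
Put $B_c(P)=S(P,z_c^1)-S(P,z_c^0)$. Since $\sigma$ and $1-\sigma$ have the same law, (9) gives
$$\mathbb E\,\Delta_\beta(P^\sigma,P^{1-\sigma})=\pi\sum_c\mathbb E\big[(1-2\sigma_c)B_c(P^\sigma)\big]=\tfrac12\sum_c\mathbb E\,\psi_c(\pi),$$
where $\psi_c(x)=x(1-2\alpha)\,[B_c(P_{x,\alpha})-B_c(P_{x,1-\alpha})]$.

The polynomial $\psi_c$ has degree at most $G+1$ and is divisible by $x^2$. By (9), it is the sum of the two gaps between $P_{x,\alpha}$ and $P_{x,1-\alpha}$, so (4) gives $|\psi_c|\le2W/\alpha$. Markov's inequality and $G\ge2$ give $|\psi_c''|\le18G^4W/\alpha$. Hence $|\psi_c(\pi)|\le9G^4W\pi^2/\alpha$, and the mean gap is at most $18G^4W/(\alpha N)$.

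Give this triple weight $1-\alpha$ and the defect history weight $\alpha$. The error is at least $(1-\alpha)(1-2\alpha)\ge\varepsilon$. The mean gap is at most $\alpha(\rho W-\eta)$ with $\rho=18G^4/(\alpha^2N)$. Part 3 follows from (7), since $2\rho\gamma\le10^8G^8/((1-\varepsilon)^2N)$. ∎

### A.4 Proof of Theorem 1, Part 1

Telescoping the products along a record gives
$$|P(u_t)-Q(u_t)|\le\sum_{i<t}P(u_i)\,\|P_{u_i}-Q_{u_i}\|.\tag{10}$$
The same bound for the whole record, followed by Cauchy–Schwarz, gives
$$(P(z)-Q(z))^2\le T\sum_{t\le T}P(u_t)^2\,\|P_{u_t}-Q_{u_t}\|^2.\tag{11}$$
The error is $d=\sum_z\beta(z)(Q(z)-P(z))_+$, and only records with $Q(z)>0$ contribute. Hölder's inequality gives, for $k\ge1$,
$$\sum_z\beta(z)\,(Q(z)-P(z))_+^k\ge d^k/N^{k-1}.\tag{12}$$
Let $U_t$ be the node of the random record at depth $t$, and put $e_t=\mathbb E\big[P(U_t)^2\|P_{U_t}-Q_{U_t}\|^2\big]$. Since $Q(z)\ge(Q(z)-P(z))_+$, (11) and (12) give
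$$\sum_te_t\ge d^3/(TN^2).\tag{13}$$

Replay the recorded actions twice. Let $\ell_t=b(x_t^1,x_t^2,y_t)$ if both replays match the record before step $t$, and let $\ell_t=0$ otherwise. Given $U_t=u$, its mean is
$$P(u)^2\big(\|P_u-Q_u\|^2-\|Q_u\|^2\big).$$
By (10), the gap of $\ell_t$ is therefore at least
$$e_t-2\,\mathbb E|P(U_t)-Q(U_t)|\ge e_t-2\sum_{i<t}\sqrt{e_i}.$$

Set $\vartheta=\varepsilon^3/(32T^2N^2)$, $\eta_0=\vartheta^r$ and $\lambda_t=\eta_0^{1-2^{1-t}}$. For $t<T$, these weights satisfy
$$\lambda_1=1,\qquad\lambda_{t+1}\le\lambda_t/2,\qquad\lambda_{t+1}^2/\lambda_t=\eta_0,\qquad\lambda_T=\eta_0/\vartheta.$$
The loss $\frac12+\frac14\sum_t\lambda_t\ell_t$ takes values in $[0,1]$. Since $4\lambda_{t+1}\sqrt{e_t}\le\frac12\lambda_te_t+8\eta_0$, its gap satisfies
$$4\Delta\ge\sum_t\lambda_te_t-4\sum_{t<T}\lambda_{t+1}\sqrt{e_t}\ge\frac{\lambda_T}2\sum_te_t-8T\eta_0.$$
Average over a benchmark. By (13) and Jensen's inequality, $\mathbb E\sum_te_t\ge32T\vartheta$. Hence $\mathbb E\Delta\ge2T\eta_0\ge\vartheta^r$. ∎

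### A.5 Proof of Corollary 1

There are finitely many deterministic $G$-rollout losses with values in $\{0,1\}$. Every loss with values in $[0,1]$ has the same expectations as a mixture of these: fix its private randomness and threshold its output at a uniform level.

Map each triple to the vector consisting of its error and its gaps under these finitely many losses. The image is compact, and benchmarks correspond to points of its convex hull. Restricting to error at least $\varepsilon$ leaves a compact convex set, which is nonempty by A.3. The minimax theorem gives one benchmark on which every loss has mean gap at most $\delta$.

Taking indicators of events as losses shows that, for every way of choosing rollouts, the two laws of one history's observations are within total variation $\delta$. Coupling the $n$ histories in turn gives the bound $n\delta$.

For the first case, use Part 2 of Theorem 1 with $N=\max(2T+2,\,4000G^5)$. For the second, use Part 3 with $N=\max(2T+2,\,2\cdot10^{12}G^8)$. In each case $N\le2^T$, and the base of the bound is at most $1/2$. ∎

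### A.6 Proof of Theorem 2

At a step where all four readouts equal the record, the two values of $b$ cancel. Hence
$$\chi=\sum_t\mathbf 1[\text{all four match the record before }t]\,\big(b(x_t^1,x_t^2,y_t)-b(x_t^3,x_t^4,y_t)\big).$$
Independence of the rollouts gives
$$\mathbb E\chi=\sum_u\beta(u)Q(u)\,P(u)^2P'(u)^2\big(\|P_u-Q_u\|^2-\|P'_u-Q_u\|^2\big).\tag{14}$$

**Part 1.** Set $P'=Q$. Along a record, $Q(u_t)\ge Q(z)$. By (11) and then (12) with $k=5$,
$$\mathbb E\chi\ge\frac1T\sum_z\beta(z)Q(z)^3(P(z)-Q(z))^2\ge\frac{d^5}{TN^4}.$$

**Part 2.** Let $\xi=\varepsilon^5/(2TN^4)$. By Hoeffding's inequality, with probability at least $1-|\mathcal F|e^{-n\xi^2/8}\ge1-\zeta$, every $P\in\mathcal F$ satisfies $\bar\chi(P,Q)>\mathbb E\bar\chi(P,Q)-\xi$.

On this event, Part 1 and antisymmetry give $\max_P\bar\chi(Q,P)<\xi$. The selected model $\hat P$ therefore has $\bar\chi(\hat P,Q)<\xi$, so its population duel value against $Q$ is below $2\xi$. By Part 1 and Jensen's inequality, its mean error is below $\varepsilon$.

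**Part 3.** By the score-function identity, the expected update is the gradient of (14) with respect to the parameters of $P'$ minus the gradient with respect to those of $P$, evaluated at $P'=P$. The bracket in (14) vanishes there, so derivatives of the weights contribute nothing. This gives the formula.

If the conditionals are the parameters, the update vanishes exactly when $P_u=Q_u$ at every node with $\beta(u)Q(u)>0$. In that case the two laws of records agree. ∎

### A.7 Scope of the Results

Theorem 1 is a worst-case result over all operators, including deterministic ones, and its numerical constants are not optimized. It does not contradict the propositions of [1], which target the law of the record given the history, and it makes no claim about their experiments.

The upper bounds do not cover evaluators that know the operator, read the model's outcome probabilities, or restart the model from recorded frames. Corollary 1 concerns the law of one model's evaluation. It does not constrain the joint law of two evaluations on the same histories, which is what the duel uses.

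Theorem 2 requires that the readout contain the information to which the operator reacted. Its Part 3 identifies stationary points of the expected update and does not prove convergence of network training.

## References

1. X. Li, Y. Jia, Y. Chen. Comparing each generation with independent siblings gives video world model post-training a proper objective for outcome frequencies. arXiv:2611.24512, 2026.
2. C. A. T. Ferro. Fair scores for ensemble forecasts. *Q. J. R. Meteorol. Soc.*, 2014.
3. D. Lee, K. Song. Simulated maximum likelihood estimation for discrete choices using transformed simulated frequencies. *J. Econometrics*, 2015.
4. R. Frongillo, D. Kimpara, B. Waggoner. Proper losses for discrete generative models. arXiv:2211.03761, 2022.
5. J. Wu et al. RLVR-World: Training world models with reinforcement learning. 2025.
6. U. Forssell, L. Ljung. Closed-loop identification revisited. *Automatica*, 1999.
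7. D. J. Rezende et al. Causally correct partial models for reinforcement learning. arXiv:2002.02836, 2020.
8. Auditing world models with limited controller access. arXiv:2612.45978.
9. J. M. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.
10. J. Jonkers, G. Van Wallendael, L. Duchateau, S. Van Hoecke. Proper scoring rules for right-censored survival data. arXiv:2606.06393, 2026.
11. L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.
12. N. Jiang. Selecting belief-state approximations in simulators with latent states. arXiv:2511.20870, 2025.
13. N. Al-Najjar, J. Weinstein. Comparative testing of experts. *Econometrica*, 2008.
14. Y. Feinberg, C. Stewart. Testing multiple forecasters. *Econometrica*, 2008.
15. X. Han et al. Inverse-weighted survival games. *NeurIPS*, 2021.
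16. A. P. Dawid. Statistical theory: The prequential approach. *J. R. Stat. Soc. A*, 1984.
17. E. Shuford, A. Albert, H. Massengill. Admissible probability measurement procedures. *Psychometrika*, 1966.
18. J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 2000.
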